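# Safe Linear-Quadratic Dual Control without a Dwell Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned feedback gain can be made safe by switching it off when the state norm reaches a threshold $M$. Existing bounds on the resulting performance loss rely on a counter that keeps the gain off for a long dwell time. We ask whether this memory is needed. A switch may be memoryless, it may enforce a hard cutoff at $M$, and it may lose only $\exp(-cM^2)$ on every plant. We prove that any two of these properties can be achieved, but not all three.

A static deterministic switch that uses no model is bounded-cost safe and loses at most $\exp(-M^2/(2\|\Sigma\|)+O(\log M))$, where $\Sigma$ is the closed-loop state covariance. One bit of memory gives the same bound with a hard cutoff, and no switch with a hard cutoff has a better exponent. On the other hand, we exhibit plants with a common optimal gain such that a memoryless hard cutoff losing at most $\exp(-cM^2)$ on one of them loses $\Theta(M^2)$ on another. Every fixed dwell time also loses $\Theta(M^2)$ on some plant. During learning, a fixed dwell time can trap the state forever although the learned gain converges to the optimal one, which contradicts a published regret theorem. The static switch almost surely stops intervening.

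## 1 Introduction

A gain computed from noisy data may destabilize the plant it was meant to regulate. In data-driven Linear-Quadratic Regulation (LQR), a common remedy is to fall back to a known stable mode once the state or the input reaches a threshold $M$ [1, 2, 5, 6]. Lu and Mo [1] showed that such a switch has finite cost whatever the gain, a property they call bounded-cost safety. For a stabilizing gain, they bounded the extra cost by $O(tM\exp(-cM^2))$. Here $t$ is the dwell time, the number of steps for which a counter holds the gain off after each trigger.

The bound requires $t$ to exceed a value that depends on the unknown plant, so [1] lets $t$ grow with time. This choice is motivated there by a noise-free example in which two stable matrices have an unstable product. The example does not show that the same can happen with the *optimal* gain, or that the oscillation survives Gaussian noise. Nor does it exclude a better trigger that needs no counter. Indeed, the algorithm of Wang and Janson [6] has no counter at all. We therefore ask:

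> Does a safety switch need memory in order to be nearly free on every plant?

The answer depends on whether the gain must *always* be off beyond the threshold. If it may occasionally stay on, then no memory is needed, and bounded-cost safety is kept. If it must always be off, then memory is necessary and one bit suffices. The obstruction is an oscillation that noise starts far more easily than it stops.

Our contributions are as follows:

1. We give a memoryless switch and a one-bit switch that are bounded-cost safe and have loss exponent $1/(2\|\Sigma\|)$. We prove that this exponent is optimal under a hard cutoff. This also determines the exact exponent for the switch of [1, 2], for which only upper bounds on the loss were known.
2. We show that memoryless hard switches can guarantee any loss of the form $\exp(-o(M^2))$, but not $\exp(-cM^2)$, even if $c$ may depend on the plant.
3. We show that no fixed dwell time works for all plants, either in steady state or during learning. The case $t=1$ is a counterexample to the regret theorem of [6].

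Section 2 formulates the problem, and Section 3 describes the switches and the learning process. Section 4 states the results, and Section 5 presents the plants behind the negative ones. Section 6 reviews related work, and Section 7 concludes. The proofs are in the appendix.

## 2 Problem Formulation

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=0,$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^p$ and independent $w_k\sim\mathcal N(0,W)$, $W\succ0$. As in [1], we assume that $\rho(A)<1$ and that $(A,B)$ is controllable. A policy has the form $(u_k,\xi_{k+1})=\pi(x_k,\xi_k)$, where $\xi_k$ is its internal state, and it may be randomized. Given $Q,R\succ0$, its cost is
$$J^\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{k<T}\left(x_k^\top Qx_k+u_k^\top Ru_k\right).$$

We write $K^*$ for the optimal gain, $J^K$ for the cost of $u=Kx$, and $J^0$ for the cost of $u=0$. Put $A_K=A+BK$. When $A_K$ is stable, $\Sigma$ denotes the solution of $\Sigma=A_K\Sigma A_K^\top+W$.

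**Definition 1.** A *switch* for the gain $K$ is a policy that at each step is either *on*, with $u_k=Kx_k$, or *off*, with $u_k=0$. For stabilizing $K$, its *loss* is $\Delta=J^\pi-J^K$.

**Definition 2.** A switch is *hard at level $M$* if it is off whenever $\|x_k\|\ge M$. It is *memoryless* if, given the past, it is off with probability $q(x_k)$, for some measurable $q:\mathbb R^n\to[0,1]$.

Following [1], we call a switching rule *bounded-cost safe* if its cost is finite for every $K$, stabilizing or not.

## 3 Algorithm

### 3.1 Safe control policies

Let $M\ge2$, and start all internal states at $0$. None of the following rules uses $A$, $B$ or $W$.

**Counter switch** [1]. If $\xi_k>0$, the step is off and $\xi_{k+1}=\xi_k-1$. If $\xi_k=0$ and $\|x_k\|\ge M$, the switch *triggers*: the step is off and $\xi_{k+1}=t-1$. Otherwise the step is on and $\xi_{k+1}=0$.

**Comb switch.** With $\operatorname{frac}$ denoting the fractional part,
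$$u_k=\begin{cases}Kx_k&\text{if }\ \|x_k\|\cdot\operatorname{frac}(\|x_k\|)<M,\\ 0&\text{otherwise.}\end{cases}$$

**Latch switch.** Set $\xi_{k+1}=1$ if $\|x_k\|\ge M$, set $\xi_{k+1}=0$ if $\|x_k\|\le M^{-5}$, and keep $\xi_{k+1}=\xi_k$ otherwise. The step is on exactly when $\xi_{k+1}=0$.

The counter and the latch are hard. The comb is memoryless and deterministic. It is on inside the ball of radius $M$, and on a fraction of about $M/\|x\|$ of each unit shell outside. Far from the origin it is almost always off, which gives safety. At any fixed multiple of $M$, a run of on-steps still has fixed positive probability. This lets a good gain complete its transient and breaks any oscillation.

### 3.2 Parameter inference

We also study these switches inside the learning process of [6]. Fix $C_x>0$ and $C_K>\|K^*\|$. Let $\sigma_k$ be a bounded deterministic sequence with $\sigma_k\ge k^{-\beta}$ for large $k$, where $0<\beta<1/2$. The input is
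$$u_k=\tilde u_k+\sigma_k\zeta_k,$$
where the $\zeta_k\sim\mathcal N(0,I)$ are independent and $\tilde u_0=\tilde u_1=0$. For $k\ge2$, the term $\tilde u_k$ is obtained as follows.

1. Compute the least-squares estimate $(\hat A_k,\hat B_k)$ from the transitions $(x_i,u_i,x_{i+1})$, $i\le k-2$.
2. Let $\hat K_k$ be the optimal gain for this estimate. Set $\hat K_k=0$ if the estimate is not stabilizable or its optimal gain has norm above $C_K$.
3. Let $\tilde u_k$ be the output of the switch with gain $\hat K_k$ and level $M_k=C_x\log k$.

With the counter switch and $t=1$, this includes Algorithm 1 of [6] with fallback gain $K_0=0$.

## 4 Main results

**Theorem 1.** *For every gain $K$, each of the three switches has cost $O(M^2)$, and is therefore bounded-cost safe. As $M\to\infty$, the following also hold.*

1. *If $K$ is stabilizing, the comb and the latch satisfy*
$$|\Delta|\le\exp\left(-\frac{M^2}{2\|\Sigma\|}+O(\log M)\right).\tag{1}$$
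*There is a $t_0$, depending on the plant and $K$, such that for all $t\ge t_0$ the counter satisfies (1) with $O(t+\log M)$ in place of $O(\log M)$.*
2. *If $K$ is not stabilizing, the latch has cost $J^0+O(1/M)$.*

**Theorem 2.** *Let $K=K^*\ne0$. There is a $c>0$ such that every switch that is hard at a level $M\ge2$ satisfies*
$$\Delta\ge cM^{-n-2}\exp\left(-\frac{M^2}{2\|\Sigma\|}\right).$$
*The switch may have any amount of memory and may know the plant.*

**Remark 1.** For $K=K^*\ne0$, the latch thus satisfies $M^{-2}\log\Delta\to-1/(2\|\Sigma\|)$. So does the counter when $t_0\le t=o(M^2)$. Part 2 of Theorem 1 shows in addition that the cost of safeguarding a destabilizing gain need not grow with $M$.

**Theorem 3.**

1. *For every function $f(M)=o(M^2)$ there is a family of memoryless switching rules, hard at level $M$, with the following property. For every plant and every stabilizing $K$, we have $|\Delta|\le e^{-f(M)}$ for all large $M$.*
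2. *Let $n=3$ and $p=2$, let $Q,R,W$ be identity matrices, and let $K=[\,I_2\ \ 0\,]$. Let $\mathcal P$ be the set of plants whose optimal gain is $K$, which is nonempty. Consider any family of memoryless switches for $K$, indexed by $M$, that are off whenever $\|Kx\|\ge M$. Suppose that on one plant in $\mathcal P$ we have $\Delta\le e^{-\kappa M^2}$ for some $\kappa>0$ and all large $M$. Then $\Delta=\Theta(M^2)$ on another plant in $\mathcal P$.*

**Remark 2.** Since $\|Kx\|\le\|x\|$, part 2 covers every memoryless hard switch, as well as triggers on the size of the input. The switch may be randomized, may have any shape, and may be designed with knowledge of $K,Q,R,W$. Hence the condition $f=o(M^2)$ in part 1 is sharp.

**Theorem 4.** *For every $t\ge1$ there is an LQR problem with $n=2$, $p=1$ and $W=I$ on which the counter switch for $K^*$ with dwell time $t$ has $\Delta=\Theta(M^2)$.*

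**Theorem 5.** *Consider the learning process of Section 3.2.*

1. *With the comb switch, on every plant, almost surely $\hat K_k\to K^*$ and only finitely many steps are off.*
2. *With the counter switch and a fixed $t$, on the problem of Theorem 4, we still have $\hat K_k\to K^*$ almost surely. Nevertheless, with positive probability the switch triggers infinitely often and*
$$\liminf_{T\to\infty}\frac1{T\log^2T}\sum_{k<T}x_k^\top Qx_k>0.$$

**Remark 3.** Theorem 2 of [6], in the numbering of the arXiv version, implies that the average regret of the algorithm with $t=1$ tends to zero in probability. That paper also states that the cutoff is breached only finitely often almost surely. By part 2, both statements fail without a further assumption on the plant, for every choice of the algorithm's constants. Lu and Mo [5] had observed that this algorithm does not exclude frequent switching. Theorem 5 shows that the conclusion itself fails. It does not affect [1] or [5], where $t$ grows.

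## 5 Examples

The events that govern the loss are exponentially rare, so we give explicit plants in place of simulations. We write $x^{(i)}$ for the $i$th coordinate of $x$.

### 5.1 A plant that defeats a fixed dwell time

For $L\ge20$, put
$$H=t+\lceil3\log(50L)\rceil,\qquad \lambda=1-\frac1{20H},\qquad\omega=\frac1{100H}.$$
Fix $L$ so large that $\omega L>100$. For a small $\delta>0$, let
$$A=\begin{bmatrix}\lambda&0\\0&2/3\end{bmatrix},\quad B=\begin{bmatrix}1\\L\end{bmatrix},\quad g=\begin{bmatrix}3\\-2/L\end{bmatrix},\quad Q=gg^\top+\delta I,\quad R=\delta.\tag{2}$$
The optimal gain is close to $K_\circ=-g^\top A$, whose closed loop is
$$A_\circ x=-\left(\lambda x^{(1)}-\frac{2x^{(2)}}{3L}\right)\begin{bmatrix}2\\3L\end{bmatrix}.\tag{3}$$

This controller removes the slow mode in two moves. The first roughly doubles $|x^{(1)}|$ and makes $x^{(2)}$ large. The second would almost cancel both. The switch permits the first move and blocks the second, so $|x^{(1)}|$ keeps doubling until it is of order $M$. Noise of order $M/L$ starts this process, while noise of order $M/H$ is needed to stop it.

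### 5.2 Plants that defeat memoryless hard switches

For $L\ge10$, put
$$s=\frac{3+2L^{-2}}{0.99},\qquad s'=2+\frac s{100},\qquad\gamma=\frac1{10}+\frac{10}s,\qquad h=1+\frac{7s'}8+\frac1{L^2}.$$
Then $3\le\gamma\le4$ and $1\le h\le3$. Let
$$A=\begin{bmatrix}0&\gamma/L&0\\L/8&0&0\\hL&0&0\end{bmatrix},\qquad A_K=\begin{bmatrix}0&1/(10L)&0\\L&0&0\\L&0&0\end{bmatrix},\tag{4}$$
and let $B$ consist of the first two columns of $A_K-A$. With identity weights, the optimal gain is $[\,I_2\ \ 0\,]$ for every $L$.

A pulse alternates between the first coordinate, where it is small, and the other two, where it is of order $L$ times larger. A round trip multiplies it by $1/10$ if both steps are on, and by $\gamma/8$ if both are off. It is multiplied by $\gamma\ge3$ if the switch is on while the pulse is small and off while it is large.

Noise can create a second pulse of opposite parity, which holds the switch off. Such a pulse dies out, however, and many of them are needed to drain the first one.

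## 6 Related Works

The counter switch was introduced in [1]. The closest quantitative result we know is [2, Corollary 6], which bounds its loss by $O(t^{1/4}\exp(-cM^2))$ for large enough $t$. The constant $c$ there comes from a common Lyapunov function, and no lower bound is given. Later papers modify the trigger [3] and treat partial observations [4], and both keep a dwell time. We have found no earlier study of what a switch can achieve without one.

In adaptive LQR, the optimal regret is of order $\sqrt T$ [8]. Wang and Janson analyze a cutoff without dwell time in [6, 7], and Lu and Mo [5] obtain $\tilde O(\sqrt T)$ regret almost surely with a growing dwell time. The dwell times in [9] concern a different problem, in which the plant itself changes mode.

Several of our ingredients are classical. Instability under fast switching, and its cure by dwell time, are treated in [10]. The latch is a hysteresis switch, as used to combine two controllers in [11, 12]. Its very rare release follows an idea from finite-memory testing [13]. The comb is related in spirit to dither [14]. Comparing the rates of entering and leaving a trap is the standard approach to metastability [15]. Our least-squares lemma combines the small-ball method [16] with the self-normalized bound of [17].

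## 7 Conclusion

The counter in a safety switch is needed only because the cutoff is hard. Without that requirement, a static feedback is bounded-cost safe and matches the best loss exponent of any hard switch. With it, one bit is necessary and sufficient for a loss of order $\exp(-cM^2)$ on all plants, while a fixed dwell time fails both in steady state and in learning. We do not know whether part 2 of Theorem 3 holds in dimension two. It would also be interesting to find the corresponding limits under heavy-tailed noise.

## Appendix A: Proof of main results

### A.1 Preliminaries for proofs

#### A.1.1 Notations

Let $\mathcal F_k$ contain the history up to and including the decision at step $k$. Put $y_k=Ax_k+Bu_k$, so that $x_{k+1}=y_k+w_k$ with $w_k$ independent of $\mathcal F_k$. We write
$$\overline{\mathbb E}\,f_k=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb Ef_k.$$

The constants $c,C>0$ and $\varrho\in(0,1)$ may change from line to line. They may depend on the problem data and the gain, but not on $M$ or $k$. "Bounded" has the same meaning. Finally, let $V(x)=x^\top P_0x$, where $P_0=I+A^\top P_0A$.

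#### A.1.2 Properties of switches

**Lemma 1.** *Suppose that a switch has $\sup_k\mathbb E\|x_k\|^2<\infty$. Then*
$$|J^\pi-J^0|\le C\,\overline{\mathbb E}[\|x_k\|^2\mathbf 1_{\rm on}].$$
*If $K$ is stabilizing, then $|\Delta|\le C\,\overline{\mathbb E}[\|x_k\|^2\mathbf 1_{\rm off}]$. If $K=K^*$, then $\Delta\ge\lambda_{\min}(R)\,\overline{\mathbb E}\|u_k-Kx_k\|^2$.*

*Proof.* For stabilizing $K$, let $P=Q+K^\top RK+A_K^\top PA_K$, so that $J^K=\operatorname{tr}(WP)$. Define
$$\phi(x,u)=x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)-x^\top Px.$$
Telescoping gives $\Delta=\overline{\mathbb E}\,\phi(x_k,u_k)$. The quadratic form $\phi$ vanishes when $u=Kx$. For $K=K^*$ it equals $(u-Kx)^\top(R+B^\top PB)(u-Kx)$. This proves the last two claims. The first follows in the same way from $P=Q+A^\top PA$. ∎

**Lemma 2.** *Consider a switch with $\|u_k\|\le CM$, or a comb at level $M$, possibly with additional off-steps. For every $K$, there are $\varrho<1$ and $C_0$ such that*
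$$\mathbb E[V(y_{k+1})\mid\mathcal F_k]\le\varrho V(y_k)+C_0M^2.\tag{5}$$
*Consequently $x_k,y_k,u_k$ have second moments $O(M^2)$, uniformly in $k$. In the learning process with the counter or the comb, (5) holds for large $k$ with $M=M_{k+1}$, and these moments are $O(\log^2k)$.*

*Proof.* Stability of $A$ and Young's inequality give $V(Ax+Bu)\le\varrho V(x)+C\|u\|^2$. It therefore suffices to show that, for every $\eta>0$,
$$\mathbb E[\|u_{k+1}\|^2\mid\mathcal F_k]\le\eta\|y_k\|^2+C_\eta M^2.\tag{6}$$
This is immediate for bounded inputs.

For the comb, write $y=y_k$ and $w=w_k$, and note that $\|u_{k+1}\|^2\le C(\|y\|^2\mathbf 1_{\rm on}+\|w\|^2)$. Fix $D\ge4$. If $\|y\|\le DM$, then (6) holds. Otherwise, with $e=y/\|y\|$,
$$0\le\|y+w\|-\|y\|-e^\top w\le\frac{\|w\|^2}{2\|y\|}.$$
Suppose that $\|w\|^2\le\sqrt D$ and the step is on. Then $\|y+w\|\ge DM/2$, so $\operatorname{frac}(\|y+w\|)<2/D$. It follows that $\|y\|+e^\top w$ lies within $D^{-1/2}$ of an integer. The density of $e^\top w$ modulo $1$ is bounded uniformly in $e$. Together with Markov's inequality for $\|w\|^2$, this shows that the step is on with probability at most $CD^{-1/2}$. A large $D$ gives (6).

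The argument uses only a bound on the norm of the gain, and exploration adds a bounded second moment. It therefore applies to the learning process as well. ∎

**Lemma 3.** *Let $\mathcal K$ be a set of gains whose closed-loop matrices contract a common norm by a common factor less than one. Consider the comb with levels in $[M,1.1M]$, with or without exploration noise. Fix $C_1$, and suppose that $\|y_k\|\le C_1M$ and $M$ is large. For every $\ell\ge1$ there is an event of conditional probability at least $c^\ell$ on which*
$$\|y_{k+\ell}\|\le C(\varrho^\ell M+1),$$
*provided that the gains at steps $k+1,\dots,k+\ell$ lie in $\mathcal K$. This remains true if the comb is forced off beyond a large enough constant multiple of $M$.*

*Proof.* Take any $y$ and any interval $I\subset[0,1)$. The set
$$\{w:\ \|w\|\le2,\ \operatorname{frac}(\|y+w\|)\in I\}$$
contains an open ball of radius $|I|/2$, centered on the ray in the direction of $y$. Its probability is thus bounded below in terms of $|I|$ alone. When there is exploration, we also require $\|\zeta\|\le1$ at each step.

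Under these noise bounds, a run of off-steps followed by a run of on-steps gives $\|y_{k+j}\|\le C(\varrho^jM+1)$ and $\|x_{k+j}\|\le C_2M$, for a constant $C_2\ge1$. We force this pattern as follows. As long as $\|y\|>3M$, take $I=[1/2,1)$, which makes the next step off. From the first time that $\|y\|\le3M$, take $I=[0,1/C_2)$, which by induction makes every later step on. No on-step is needed beyond radius $C_2M$. ∎

#### A.1.3 A criterion for trapping

**Lemma 4.** *Let $E_k,G_k\in\mathcal F_k$, with $\mathbb P(G_k)\ge1/2$ for all $k$. Suppose that $\mathbb P(E_{k+1}\cup\dots\cup E_{k+\ell}\mid\mathcal F_k)$ is at least $1-p_{\rm out}$ on $E_k$, and at least $p_{\rm in}>0$ on $G_k$. If $4\ell p_{\rm out}\le p_{\rm in}$, then $\overline{\mathbb E}\,\mathbf 1_{E_k}\ge1/(4\ell)$.*

*Proof.* Let $p_k$ be the probability that $E_j$ occurs for some $j\in(k-\ell,k]$. Suppose this happens and no $E_j$ occurs for $j\in(k,k+\ell]$. Then the last occurrence in $(k-\ell,k]$ has no successor within $\ell$ steps, an event of probability at most $\ell p_{\rm out}$. Hence
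$$p_{k+\ell}\ge p_k-\ell p_{\rm out}+p_{\rm in}\left(\tfrac12-p_k\right)\ge(1-p_{\rm in})p_k+\tfrac14p_{\rm in}.$$
So $\liminf p_k\ge1/4$, and the claim follows. ∎

We apply this lemma with $G_k=\{\|y_k\|\le C_1M\}$. By Lemma 2 and Markov's inequality, $\mathbb P(G_k)\ge1/2$ for a suitable constant $C_1$.

#### A.1.4 A bound for least squares

**Lemma 5.** *In the learning process, put $\epsilon=(1-2\beta)/10$, $z_i=(x_i,u_i)$ and $S_k=\sum_{i\le k-2}\|z_i\|^2$. For any switch and all large $k$,*
$$\mathbb P\left(\|[\hat A_k-A,\ \hat B_k-B]\|>k^{-\epsilon},\ S_k\le k^{1+\epsilon}\right)\le\exp(-k^\epsilon).$$

*Proof.* Let $\Gamma=\sum_{i\le k-2}z_iz_i^\top$, and fix a unit vector $v=(v_x,v_u)$. A Gaussian variable with any mean exceeds its standard deviation in absolute value with probability at least $0.3$.

Suppose first that $\|v_u\|\ge k^{-\epsilon}$. Given everything before $\zeta_i$, the variable $v^\top z_i$ is Gaussian, with standard deviation at least $k^{-\beta-\epsilon}$ for $k/2\le i\le k-2$. Azuma's inequality gives $v^\top\Gamma v\ge k^{8\epsilon}/10$, except with probability $e^{-ck}$.

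Suppose next that $\|v_u\|<k^{-\epsilon}$. The same argument with $w_{i-1}$ gives $\sum(v_x^\top x_i)^2\ge ck$. On $\{S_k\le k^{1+\epsilon}\}$ we also have $\sum(v_u^\top u_i)^2\le k^{1-\epsilon}$. The same lower bound on $v^\top\Gamma v$ follows.

A union bound over a $k^{-2}$-net of the sphere now gives $\lambda_{\min}(\Gamma)\ge k^{7\epsilon}$ on $\{S_k\le k^{1+\epsilon}\}$, except with probability $e^{-ck}$. By [17, Theorem 1], for each coordinate $j$, with probability at least $1-\alpha$,
$$\Big\|(I+\Gamma)^{-1/2}\sum_{i\le k-2}w_i^{(j)}z_i\Big\|^2\le W_{jj}\log\frac{\det(I+\Gamma)}{\alpha^2}.$$
Take $\alpha=\exp(-k^{2\epsilon})$. On these events the squared estimation error is at most $Ck^{2\epsilon}/\lambda_{\min}(\Gamma)\le k^{-2\epsilon}$. ∎

### A.2 Proof of Theorem 1

The bound $O(M^2)$ follows from Lemma 2.

**Part 1.** Call step $k$ *calm* if it is on and $\|x_k\|\le M^{-5}$. Step $0$ is calm. After a calm step, each of the three switches stays on until the state norm reaches $M$. An *excursion* starts at that step and ends just before the next calm step. All off-steps belong to excursions.

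*Recovery.* Let $\ell=\lceil C\log M\rceil$ for the comb and the latch, and $\ell=t+\lceil C\log M\rceil$ for the counter. We claim that, for any fixed $C_1$,
$$\mathbb P(\text{one of the steps }k+1,\dots,k+\ell\text{ is calm}\mid\mathcal F_k)\ge e^{-C\ell}\quad\text{when }\|y_k\|\le C_1M.\tag{7}$$
From $\|y_j\|\le C$, the next state has norm at most $M^{-5}$ with probability at least $cM^{-5n}$. So it suffices to reach $\|y_j\|\le C$, with $\xi_{j+1}=0$ in the case of the counter.

For the comb, this is Lemma 3. For the other two switches, require $\|w\|\le1$ at each step.

- Until a calm step occurs, the latch makes at most one on-run followed by one off-run. Hence $\|y_{k+j}\|\le C(\varrho^jM+1)$.
- For the counter, take $\varrho<1$ above both spectral radii. Choose a norm in which $\|A_K\|\le\varrho$, and choose $t_0$ such that $\|A^t\|\le\varrho^t$ in that norm for all $t\ge t_0$. Any $j$ consecutive steps consist of on-steps, complete off-blocks and at most two partial blocks. Their transition matrix thus has norm at most $C\varrho^j$, uniformly in $t\ge t_0$. The same bound on $y_{k+j}$ follows, and the counter returns to zero at least once in every $t$ steps.

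This proves (7).

*Size of an excursion.* With the constants of (5), let $\mathcal G=\{y:V(y)\le2C_0M^2/(1-\varrho)\}$. Then
$$\mathbb E[V(y_{j+1})\mid\mathcal F_j]\le V(y_j)-\tfrac{1-\varrho}2V(y_j)+C_0M^2\mathbf 1_{\mathcal G}(y_j).$$
Suppose that an excursion starts at $k$. Let $\tau$ be the next calm step, and let $N$ count the $j\in[k,\tau)$ with $y_j\in\mathcal G$. Applying (7) at every $\ell$th such visit gives $\mathbb E[N\mid\mathcal F_k]\le\ell e^{C\ell}$. Summing the last display up to $\tau$ gives
$$\tfrac{1-\varrho}2\,\mathbb E\Big[\sum_{j=k}^{\tau-1}V(y_j)\Bigm|\mathcal F_k\Big]\le V(y_k)+C_0M^2\ell e^{C\ell}.$$
We have $\mathbb E[\|x_{j+1}\|^2\mid\mathcal F_j]\le C(V(y_j)+\mathbf 1_{\mathcal G}(y_j))$, as well as $\|y_k\|\le C\|x_k\|$ and $M\le\|x_k\|$. Therefore
$$\mathbb E\Big[\sum_{j=k}^{\tau-1}\|x_j\|^2\Bigm|\mathcal F_k\Big]\le e^{C\ell}\|x_k\|^2.\tag{8}$$

*Frequency of excursions.* Choose $j_0=O(\log M)$ with $\|A_K^{j_0}\|\le M^{-2}$. If an excursion starts at $k$, let $j$ be the smaller of $j_0$ and the time since the last calm step. Steps $k-j,\dots,k-1$ are on, and in either case $\|A_K^jx_{k-j}\|\le C/M$. Hence
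$$\|x_k\|\le\frac CM+\max_{j\le\min(j_0,k)}\Big\|\sum_{i<j}A_K^iw_{k-1-i}\Big\|.$$
Each sum is a centered Gaussian vector with covariance at most $\Sigma$. Its squared norm is thus stochastically dominated by $\|\Sigma\|\chi_n^2$, and
$$\mathbb E\left[\|x_k\|^2\mathbf 1_{\{\text{an excursion starts at }k\}}\right]\le Cj_0M^ne^{-M^2/(2\|\Sigma\|)}.\tag{9}$$
Combining (8), (9) and Lemma 1 proves part 1.

**Part 2.** Let $v\in\mathbb C^n$ be a unit left eigenvector of $A_K$ whose eigenvalue has modulus at least one. After $N$ steps of the linear closed loop, from any initial state, the real or the imaginary part of $v^*x$ is Gaussian with variance at least $N\lambda_{\min}(W)/2$. For $N=\lceil CM^2\rceil$, the state then has norm below $M$ with probability at most $1/2$. So every on-run of the latch has conditional mean length $O(M^2)$.

A new on-run needs $\|x_k\|\le M^{-5}$, which has probability $O(M^{-5})$ at each step $k\ge1$. Since $\|x_k\|<M$ at on-steps,
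$$\overline{\mathbb E}[\|x_k\|^2\mathbf 1_{\rm on}]=O(M^2\cdot M^2\cdot M^{-5}).$$
Lemma 1 completes the proof. ∎

### A.3 Proof of Theorem 2

Let $\check x_{k+1}=A_K\check x_k+w_k$ with $\check x_0=0$. Put $d_k=x_k-\check x_k$ and $e_k=u_k-Kx_k$. Then $d_{k+1}=A_Kd_k+Be_k$, so $\sum_{k<T}\|d_k\|^2\le C\sum_{k<T}\|e_k\|^2$. Lemmas 1 and 2 give
$$\Delta\ge c\,\overline{\mathbb E}\left[\|d_k\|^2+\|e_k\|^2\right].$$

Let $v$ be a unit eigenvector of $\Sigma$ for its largest eigenvalue, and let $z$ be a unit vector with $\|Kz\|=\|K\|$. Put $\eta=1/M$. Both points $(M+5\eta)v\pm3\eta z$ have norm at least $M+2\eta$. At least one of them, which we call $\bar x$, satisfies $\|K\bar x\|\ge3\eta\|K\|$.

Suppose that $\|\check x_k-\bar x\|\le\eta$. Then either $\|d_k\|>\eta$, or $\|x_k\|\ge M$ and $\|e_k\|=\|Kx_k\|\ge\eta\|K\|$. Since $\check x_k$ converges in law to $Z\sim\mathcal N(0,\Sigma)$,
$$\Delta\ge c\eta^2\,\mathbb P(\|Z-\bar x\|\le\eta).$$
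This ball has volume $cM^{-n}$ and lies within $9/M$ of $Mv$. On it, $x^\top\Sigma^{-1}x\le M^2/\|\Sigma\|+C$, and the bound follows. ∎

### A.4 Proof of Theorem 3

**Part 1.** Choose $m=m(M)\to\infty$ with $m=o(M)$ and $f(M)=o(m^2)$. Use the comb at level $m$, and force it off when $\|x\|\ge M$. For large $M$, Lemmas 2 and 3 apply at level $m$, so the proof of Theorem 1 applies without change. It gives
$$|\Delta|\le\exp\left(-\frac{m^2}{2\|\Sigma\|}+O(\log m)\right)\le e^{-f(M)}.$$

**Part 2.** We proceed in four steps.

*Step 1: the plants (4) lie in $\mathcal P$.* The nonzero eigenvalues of $A$ and $A_K$ are $\pm\sqrt{\gamma/8}$ and $\pm\sqrt{1/10}$, so both matrices are stable. The columns of $B$ are $L(0,7/8,1-h)^\top$ and $(-10/(sL),0,0)^\top$. Together with the first column of $A$ they span $\mathbb R^3$, so $(A,B)$ is controllable.

With $P=\operatorname{diag}(sL^2,s',1)$, direct multiplication gives
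$$P=I+K^\top K+A_K^\top PA_K,\qquad K+B^\top PA_K=0.$$
Thus $P$ is the stabilizing solution of the Riccati equation, and $K^*=K$.

*Step 2: the switch is almost never off near the origin.* Let $q_M$ be the off-probability, and work on the plant where $\Delta\le e^{-\kappa M^2}$. Its cost is bounded in $M$. By Markov's inequality, there is a constant $D$ such that $\|y_k\|\le D$ for at least half of the time, in expectation and in the long run. Given such a $y_k$, the density of $x_{k+1}$ is at least $ce^{-\|x\|^2}$. Lemma 1 gives
$$\int\|Kx\|^2q_M(x)e^{-\|x\|^2}dx\le Ce^{-\kappa M^2}.$$

Put $r=\min(1,\sqrt\kappa/2)$. Split the ball of radius $rM$ according to whether $\|Kx\|\le e^{-\kappa M^2/4}$. The first part has volume at most $CMe^{-\kappa M^2/2}$, and the last display controls the second part. Hence
$$\int_{\|x\|\le rM}q_M(x)\,dx\le Ce^{-\kappa M^2/4}.\tag{10}$$

Call an off-step with $\|x_k\|\le rM$ a *leak*. The noise density is bounded. So by (10), on *every* plant, a leak at step $k$ has conditional probability at most $Ce^{-\kappa M^2/4}$ given $\mathcal F_{k-1}$.

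*Step 3: a large pulse persists.* On the plant (4), use the coordinates
$$(a,b,b')=(Lx^{(1)},x^{(2)},x^{(3)})/M,$$
and put $\nu_k=L\|w_k\|/M$. Up to an error of at most $\nu_k$ in each coordinate, the next state is
$$(b/10,\ a,\ a)\ \text{ after an on-step},\qquad(\gamma b,\ a/8,\ ha)\ \text{ after an off-step}.$$
The step is off whenever $|b|\ge1$. For $\varepsilon\ge1$, define
$$N(\varepsilon)=1+(280\varepsilon/r)^2,\qquad\Lambda(\varepsilon)=32\varepsilon\,8^{N(\varepsilon)},\qquad\mathcal T(\varepsilon)=\{|a|\ge\Lambda(\varepsilon),\ |b|\le4\varepsilon\}.$$

**Claim.** *Let $rL/8\ge\Lambda(\varepsilon)$, and suppose that the state is in $\mathcal T(\varepsilon)$ at some step, relabeled $0$. Suppose that $\sum_{k<2\ell}\nu_k^2\le\varepsilon^2$ and that there is no leak at steps $1,\dots,2\ell-1$. Then*
$$|a_{2\ell}|\ge\min\left(2^\ell,\ 8^{-N(\varepsilon)-1}rL\right),\qquad|b_{2\ell}|\le4\varepsilon.$$

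To prove this, put $X_j=|a_{2j}|$, $Y_j=|b_{2j}|$ and $e_j=\nu_{2j}+\nu_{2j+1}$. Then $e_j\le2\varepsilon$ and $\sum e_j^2\le2\varepsilon^2$.

Suppose that $X_j\ge32\varepsilon$. Then $|b_{2j+1}|\ge X_j/8-\varepsilon>1$, so step $2j+1$ is off. Consequently,
$$X_{j+1}\ge\tfrac38X_j-4\varepsilon\ge\tfrac14X_j,\qquad Y_{j+1}\le\tfrac12Y_j+e_j,\qquad|b'_{2j+2}|\le12Y_j+3e_j.$$
If step $2j$ is on, the first bound improves to $X_{j+1}\ge3X_j-4\varepsilon\ge2X_j$.

As long as these inequalities hold, we have $Y_j\le4\varepsilon$ and $(\sum Y_j^2)^{1/2}\le2(4+\sqrt2)\varepsilon$. It follows that
$$\sum_{j\ge1}\left(b_{2j}^2+b_{2j}'^{\,2}\right)\le(140\varepsilon)^2.$$
Call $j$ *bad* if $j=0$ or $b_{2j}^2+b_{2j}'^{\,2}>r^2/4$. At most $N(\varepsilon)$ indices are bad.

If $j$ is not bad and $X_j\le rL/2$, then $\|x_{2j}\|\le rM$, so step $2j$ is on. Thus $X_{j+1}\ge\min(2X_j,rL/8)$ whenever $j$ is not bad. Let $N_j$ be the number of bad indices below $j$. Induction gives
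$$X_j\ge8^{-N_j}\min\left(2^jX_0,\ rL/8\right).$$
The right side is at least $32\varepsilon$, which keeps the induction going. Taking $j=\ell$ proves the claim.

*Step 4: entering is easier than leaving.* Put $\Lambda_1=\Lambda(1)$ and $\varepsilon_*=4\Lambda_1$. Neither depends on $L$. Choose $\ell$ with $2^\ell\ge\Lambda(\varepsilon_*)$, and fix $L\ge10$ such that
$$8^{-N(\varepsilon_*)-1}rL\ge\Lambda(\varepsilon_*),\qquad4\Lambda_1^2/L^2\le\kappa/4.$$
For both $\varepsilon=1$ and $\varepsilon=\varepsilon_*$, the claim now leads from $\mathcal T(\varepsilon)$ into $\mathcal T(\varepsilon_*)$. Let $E_k$ be the event that the state at step $k$ is in $\mathcal T(\varepsilon_*)$.

On $E_k$, a return after $2\ell$ steps fails only if there is a leak or the noise energy is too large. Using $\mathbb P(\chi_d^2>z)\le2^{d/2}e^{-z/4}$, we may take
$$p_{\rm out}=C\exp(-4\Lambda_1^2M^2/L^2).$$

On $G_k$, let $\tau\ge k$ be the first time at which $|y_\tau^{(2)}|\le2M$. If $\|w\|\le1$ for a bounded number of steps, then $\tau-k$ is bounded. Indeed, a long off-run makes $y$ small, while an on-step at $j>k$ implies $|y_{j-1}^{(2)}|\le M+1$.

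Given $\mathcal F_\tau$, the event that $|x_{\tau+1}^{(1)}|\ge\Lambda_1M/L$ and $|w_\tau^{(2)}|\le1$ has probability at least $c\exp(-\Lambda_1^2M^2/L^2)$. It places the state in $\mathcal T(1)$. If $\|w\|\le1$ for $2\ell$ more steps, then $\sum\nu^2\le1$ over those steps for large $M$. Subtracting the probability of a leak, we may take
$$p_{\rm in}=c\exp(-\Lambda_1^2M^2/L^2).$$

All time windows are bounded, and $p_{\rm out}/p_{\rm in}\to0$. Lemma 4 gives $\overline{\mathbb E}\,\mathbf 1_{E_k}\ge c$. Since $\|x_k\|\ge cM$ on $E_k$, the cost is at least $cM^2$. Lemma 2 gives the matching upper bound. ∎

### A.5 Proof of Theorem 4

We use the problem (2), which is stable and controllable. Here $g^\top B=1$ and $g^\top A_\circ=0$, and $A_\circ$ has eigenvalues $0$ and $2(1-\lambda)$.

The noise-free cost of $K_\circ$ from a state $x$ is therefore at most $(g^\top x)^2+C\delta\|x\|^2$, with $C$ independent of $\delta$. The cost of $K^*$ is at least $(g^\top x)^2+(g^\top A_{K^*}x)^2$, and $g^\top A_{K^*}=K^*-K_\circ$. Hence $\|K^*-K_\circ\|^2\le C\delta$. Fix $\delta$ so small that
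$$\|B(K^*-K_\circ)\|\le2\omega/L.\tag{11}$$

Write an on-step as $x_{k+1}=A_\circ x_k+d_k$ and an off-step as $x_{k+1}=Ax_k+d_k$. Call a state *$a$-primed* if $|x^{(1)}|\ge1.7aM$ and $\|x\|\le5LM$.

**Lemma 6.** *Let $10/L\le a\le1/2$. Suppose that the counter switch uses levels in $[M,1.1M]$ and that $\|d_k\|\le\omega aM$ over the steps considered.*

1. *From an $a$-primed state, with any counter value, the first on-step comes within a bounded time. At that step, $|x^{(1)}|\ge\min(1.5a,0.6)M$.*
2. *An on-step with $|x^{(1)}|\ge aM$ leads to an $a$-primed state at which the switch triggers.*

*Proof.* Scale so that $M=1$. Note that $\lambda^H\ge0.95$ and $H\omega=0.01$.

For part 1, after $j$ off-steps we have $\|x\|\le5L\lambda^j+0.1$. So the number $j$ of off-steps before the first on-step is bounded. If $j\le H$, then at the on-step
$$|x^{(1)}|\ge0.95\cdot1.7a-0.01a\ge1.5a.$$
If $j>H$, then the switch triggered $t$ steps before the on-step, after at least $H-t$ off-steps. At that trigger, $\|x\|\ge1$ and
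$$|x^{(2)}|\le5L(2/3)^{H-t}+3\omega\le0.13,$$
so $|x^{(1)}|\ge0.87$. At the on-step, $|x^{(1)}|\ge0.95\cdot0.87-0.01\ge0.6$.

For part 2, the on-step has $\|x\|\le1.1$. The scalar factor in (3) then has modulus between $0.87a$ and $1.2$. The next state satisfies $|x^{(1)}|\ge1.7a$, $\|x\|\le4L$ and $|x^{(2)}|\ge2.6La-1>1.1$. ∎

Now consider the counter switch for $K^*$ at level $M$. By (11), $\|d_k\|\le\|w_k\|+2\omega M/L$. Let $E_k$ be the event that step $k$ is on and $|x_k^{(1)}|\ge M/2$.

By Lemma 6 with $a=1/2$, this event recurs within a bounded time unless some $\|w_j\|$ exceeds $\omega M/4$. We may therefore take
$$p_{\rm out}=C\exp(-\omega^2M^2/32).$$

On $G_k$, requiring $\|w\|\le1$ produces an on-step $\tau$ within a bounded time, and $\|y_\tau\|\le4LM$. Next, require that $|w_\tau^{(2)}|\le1$, and that $w_\tau^{(1)}$ have the sign of $y_\tau^{(1)}$ and modulus in $[17M/L,\,17M/L+1]$. This makes $x_{\tau+1}$ $a_0$-primed, with $a_0=10/L$.

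Finally, require $\|w\|\le1$ for a bounded number of further steps. For large $M$, Lemma 6 applies successively with $a_{i+1}=\min(1.5a_i,1/2)$, and some $E_j$ occurs. We may therefore take
$$p_{\rm in}=c\exp(-289M^2/L^2).$$

Since $\omega L>100$, we have $p_{\rm out}/p_{\rm in}\to0$. Lemma 4 shows that the cost is at least $cM^2$, and Lemma 2 shows that it is at most $CM^2$. ∎

### A.6 Proof of Theorem 5

For both switches, Lemma 2 gives $\mathbb E\|z_k\|^2=O(\log^2k)$. Hence $\sum_{k\ge1}k^{-1-\epsilon/2}\|z_k\|^2<\infty$ almost surely, and $S_k\le k^{1+\epsilon}$ for all large $k$. By Lemma 5 and the Borel–Cantelli lemma, the estimates converge almost surely. The optimal gain is continuous in the plant and $\|K^*\|<C_K$, so $\hat K_k\to K^*$.

**Part 1.** Let $\mathcal K$ be a neighborhood of $K^*$ as in Lemma 3, and fix $k_0$. Let $\Omega$ be the event that only finitely many steps are off, or that $\hat K_j\notin\mathcal K$ for some $j\ge k_0$.

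By the common contraction, there is an $\eta>0$ with the following property. Suppose that $\|y_k\|\le\eta M_k$, that all later gains lie in $\mathcal K$, and that
$$\|w_{j-1}\|+\|\sigma_jB\zeta_j\|\le\eta M_j\quad\text{for all }j>k.$$
Then by induction $\|x_j\|<M_j$, and step $j$ is on, for every $j>k$. This noise condition has probability at least $1/2$ for large $k$, because $\sum_j\exp(-c\log^2j)<\infty$.

Fix $C_1$. Lemma 3, with a large constant $\ell$, leads from $\|y_k\|\le C_1M_k$ to $\|y_{k+\ell}\|\le\eta M_{k+\ell}$, unless a gain leaves $\mathcal K$. Therefore, for all large $k$,
$$\mathbb P(\Omega\mid\mathcal F_k)\ge c\quad\text{on }\{\|y_k\|\le C_1M_k\}.$$
By (5) and Markov's inequality, we can choose $C_1$ so that $\liminf_k\mathbb P(\|y_k\|\le C_1M_k\mid\mathcal F_i)\ge1/2$ for each large $i$. Hence $\mathbb P(\Omega\mid\mathcal F_i)\ge c/2$ almost surely, and Lévy's zero-one law gives $\mathbb P(\Omega)=1$.

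This holds for every $k_0$. Since the gains eventually stay in $\mathcal K$, part 1 follows.

**Part 2.** For the counter, $\|\tilde u_k\|\le C_KM_k$. Stability of $A$ gives
$$S_k\le Ck\log^2k+C\sum_{i<k}(\|w_i\|^2+\|\zeta_i\|^2),$$
so $\mathbb P(S_k>k^{1+\epsilon})\le e^{-k}$ for large $k$. Let $\mathcal B$ be the event that $\|B(\hat K_k-K_\circ)\|>4\omega/L$ for some $k\ge k_0$. By (11) and Lemma 5, for large $k_0$,
$$\mathbb P(\mathcal B)\le\sum_{k\ge k_0}2\exp(-k^\epsilon).\tag{12}$$

Let $\tau\in[k_0,k_0+t]$ be the first time from $k_0$ on at which $\xi_{\tau+1}=0$. Define $\mathcal A$ as the event that

- $x_{\tau+1}$ lies within distance $1$ of $(0.75M_{\tau+1},0)$, and
- $\|w_j+\sigma_jB\zeta_j\|\le\omega M_j/5$ for all $j>\tau$.

By Lemma 2, $\|y_\tau\|\le C\log k_0$ with probability at least $1/2$. The first condition therefore has probability at least $\exp(-C\log^2k_0)$. The second involves only later noise, and has conditional probability at least $1/2$. Comparing with (12), we get $\mathbb P(\mathcal A\setminus\mathcal B)>0$ for large $k_0$.

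On $\mathcal A\setminus\mathcal B$, consider an on-step $k>\tau$ with $|x_k^{(1)}|\ge M_k/2$. Step $\tau+1$ is one such step. If $k_0$ is large, then over the bounded time required in Lemma 6 the levels lie in $[M_k,1.1M_k]$, and
$$\|d_j\|\le1.1\left(\frac\omega5+\frac{4\omega}L\right)M_k\le\frac{\omega M_k}2.$$
Apply Lemma 6 with $M=M_k$ and $a=1/2$. The switch triggers at step $k+1$. Within a bounded time there is another on-step $k'$, with $|x_{k'}^{(1)}|\ge0.6M_k\ge M_{k'}/2$.

Such steps therefore recur forever with bounded gaps. Each one costs at least $\lambda_{\min}(Q)M_k^2/4$, and summing proves part 2. ∎
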